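\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,bm}
\usepackage[nocompress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}
\title{A Short and Corrected Convergence Proof for Differentially Private Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In differentially private federated learning, randomly selected devices take several noisy gradient steps before a server averages their models. Hu, Guo and Gong stated a convergence theorem for this scheme with smooth non-convex losses. That theorem is false as printed: it omits the disagreement between local objectives, and one constant is too small even when the objectives coincide. In this paper, we prove a corrected theorem by a three-step argument in which one quantity, the spread of the local models, controls both local drift and device selection. For coinciding objectives, which the original proof tacitly assumes, we recover the printed bound within a factor $5/4$ on its whole parameter range, and verbatim on an explicit part of it. No factor below $1.09$ is possible. The same argument covers differing objectives and every stepsize up to the inverse smoothness constant.
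\end{abstract}

\section{Introduction}\label{sec:intro}
Federated learning lets edge devices train a common model while their data stay on the devices \cite{mcmahan}. To save bandwidth, only some devices work in each round, and each takes several gradient steps before it communicates. To limit what the messages reveal, the devices can add Gaussian noise to every step \cite{abadi}. A convergence analysis must therefore account for noise, local drift and device selection together.

Hu, Guo and Gong \cite{hgg} gave such an analysis. Their main convergence theorem \cite[Thm.~2]{hgg} bounds the average squared gradient norm along the run. Its proof bounds the variance of the aggregated gradient and the local drift in two separate lemmas. Both bounds contain unknown gradient norms, which are then summed over time and cancelled by a stepsize condition. Later non-convex analyses with partial participation \cite{yang,fedvarp,abc} use a cancellation of the same kind.

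In this paper, we give a proof that needs no such cancellation. We measure each local model against the current average of the local models. The global gradient drops out of this difference, so the triangle inequality bounds it directly. The same bound then pays for the selection of devices.

The printed statement cannot be proved at full strength, because it has counterexamples. Our contributions are the following.
\begin{itemize}
\item We show that \cite[Thm.~2]{hgg} fails on one-dimensional quadratics, for two independent reasons (Lemma~\ref{lem:false}).
\item We prove a corrected theorem for the same algorithm and error measure, under a weaker stepsize condition (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:main}, and it uses only the textbook facts of Section~\ref{sec:pre}.
\item For coinciding objectives, we deduce the printed bound and its strongly convex counterpart within a factor $5/4$ (Corollary~\ref{cor:compare}).
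\item We show that the only other theorem of \cite{hgg}, its privacy guarantee, is also false as printed (Lemma~\ref{lem:privacy}).
\end{itemize}

Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:model} describes the scheme. Sections~\ref{sec:privacy} and~\ref{sec:conv} treat privacy and convergence. Section~\ref{sec:related} compares our proof with earlier ones, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We use three standard facts. First, if $\nabla f$ is $L$-Lipschitz, then
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
\end{equation}
Second, if $u_1,\dots,u_n\in\mathbb{R}^d$ have mean $\bar u$, then for every $c\in\mathbb{R}^d$,
\begin{equation}\label{eq:center}
\frac1n\sum_i\|u_i-\bar u\|^2\le\frac1n\sum_i\|u_i-c\|^2 .
\end{equation}
The third is the variance formula for sampling without replacement.

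\begin{lemma}\label{lem:sample}
Let $\Omega$ be a uniformly random $r$-subset of $[n]$, where $1\le r<n$. Then $\hat u=\frac1r\sum_{i\in\Omega}u_i$ has mean $\bar u$, and
\[
\E\|\hat u-\bar u\|^2=\frac{n-r}{r(n-1)}\cdot\frac1n\sum_i\|u_i-\bar u\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sample}.
\end{IEEEproof}

\section{System Modeling and Problem Formulation}\label{sec:model}
There are $n$ devices. Device $i$ holds a dataset $D_i$ of $m$ records and has objective $f_i(\bt)=\frac1m\sum_{\xi\in D_i}l(\bt,\xi)$ on $\mathbb{R}^d$. The goal is to minimize $f=\frac1n\sum_i f_i$, whose infimum $f^*$ is assumed finite.

The scheme \cite[Alg.~1]{hgg} starts from a fixed $\bt^0$ and runs for $T$ rounds. In round $t$, the server draws a fresh uniform $r$-subset $\Omega_t$ of $[n]$. Each selected device sets $\bt_i^{t,0}=\bt^t$ and computes
\begin{equation}\label{eq:local}
\bt_i^{t,s+1}=\bt_i^{t,s}-\eta\big(g(\bt_i^{t,s})+\mathbf b_i^{t,s}\big),\quad 0\le s<\tau .
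\end{equation}
Here $g$ is the average gradient on a mini-batch of $\gamma$ records of $D_i$, and the vectors $\mathbf b_i^{t,s}\sim\mathcal N(0,\sigma^2\mathbf I_d)$ are independent. The averaged model is
\[
\hat\bt^{t\tau+s}=\frac1r\sum_{i\in\Omega_t}\bt_i^{t,s},\qquad 0\le s\le\tau,
\]
and the next round starts from $\bt^{t+1}=\hat\bt^{t\tau+\tau}$. Secure aggregation hides the individual uploads and leaves their average unchanged. With $K=T\tau$, the quantity to be bounded is
\[
A:=\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\hat\bt^k)\|^2 .
\]

\section{Privacy Analysis}\label{sec:privacy}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(D)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(D')\in\mathcal S]+\delta$ for all events $\mathcal S$ and all datasets $D,D'$ differing in one record \cite{dwork}. Suppose that $\|\nabla l\|\le G$, that each round consists of whole passes through the local data, and that device $i$ is selected $C_i$ times. Then \cite[Thm.~1]{hgg} asserts this property for device $i$ with
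\begin{equation}\label{eq:privacy}
\epsilon=\rho+2\sqrt{\rho\log(1/\delta)},\qquad
\rho=\frac{2C_i\tau G^2}{rm\gamma\sigma^2}.
\end{equation}
The factor $1/r$ comes from treating the sum of the uploads as one Gaussian mechanism. However, a device can amplify the influence of a record during its local steps, before the noise of any other device is added.

\begin{lemma}\label{lem:privacy}
For every $0<\delta\le1/2$, the guarantee \eqref{eq:privacy} fails on an instance with $d=T=1$ and $\tau=2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:privacy}.
\end{IEEEproof}

The example does not contradict the per-device accounting in \cite{hgg}, which has no factor $1/r$. Our convergence results hold for every $\sigma$, however it is calibrated.

\section{Convergence Analysis}\label{sec:conv}
We first list the assumptions and the printed bound. We then give the counterexamples, the corrected theorem and a comparison of the two bounds.

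\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:var}
Every mini-batch consists of fresh independent uniform samples $\xi$ from $D_i$, and $\E\|\nabla l(x,\xi)-\nabla f_i(x)\|^2\le\beta^2$ for all $x$ and $i$.
\end{assumption}

These are the hypotheses of \cite[Thm.~2]{hgg} as they are used there: its statement takes $L$ to be the Lipschitz constant of the gradient, and its proof takes the samples to be independent. Write $\Delta=f(\bt^0)-f^*$. The printed claim is that
\begin{equation}\label{eq:step}
5\eta L+3\tau^2\eta^2L^2\le1
\end{equation}
implies $A\le B$, where
\begin{multline}\label{eq:B}
B:=\frac{2\Delta}{\eta K}+\frac{\eta L\beta^2}{2\gamma}+\frac{\eta Ld\sigma^2}{2r}\\
+\eta^2L^2(\tau-1)(2\tau-1)\Big(\frac{2\beta^2}{3\gamma}+\frac{d\sigma^2(r+1)}{3r}\Big).
\end{multline}

Define the noise level $V$ and the heterogeneity $\zeta$ by
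\[
V:=\frac{\beta^2}{\gamma}+d\sigma^2,\quad
\zeta^2:=\sup_x\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2 .
\]
The gradient bound that \cite{hgg} imposes for privacy gives $\zeta\le G$. Set $q:=0$ if $\zeta=0$ or $r=n$, and $q:=\frac{n-r}{r(n-1)}$ otherwise. In all cases $q\le1/r$.

\begin{lemma}[Failure of the Printed Bound]\label{lem:false}
Let $d=m=\gamma=\tau=1$, $\bt^0=0$ and $0<\eta L\le1$. Let $f_i(x)=Lx^2/2+c_ix$ with $\sum_i c_i=0$. Then
\[
B=\frac{\eta L\sigma^2}{2r},\qquad
\lim_{K\to\infty}A=\frac{\eta L}{2-\eta L}\Big(\frac{\sigma^2}r+q\zeta^2\Big).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:false}.
\end{IEEEproof}

If $q\zeta^2>0$, letting $\sigma\to0$ shows that no constant multiple of $B$ bounds $A$. If $\zeta=0$ and $\sigma>0$, the choice $\eta L=0.18$ satisfies \eqref{eq:step} and gives $A>1.09B$ for large $K$.

Both failures can be traced in \cite[App.~D]{hgg}. Its descent inequality replaces $\nabla f(\hat\bt^k)$ by $\nabla f_i(\hat\bt^k)$, which presumes $\zeta=0$. Later, the term $\eta L(d\sigma^2/r+\beta^2/\gamma)$ is halved when it is averaged over $k$. The next theorem repairs both defects.

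\begin{theorem}[Corrected Convergence Result]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold, with $\zeta<\infty$ and $0<\eta L\le1$. Put
\begin{align*}
M&:=(1+\eta L)^{2\tau-2}\big(\sqrt V+\sqrt\tau\,\zeta\big)^2,\\
P&:=\frac1{2-\eta L}\Big(\frac{2\Delta}{\eta K}+\frac{\eta LV}r+q\eta LM\Big),\\
Q&:=\eta^2L^2(\tau-1)M/8 .
\end{align*}
Then
\begin{equation}\label{eq:main}
\sqrt A\le\sqrt{P+Q}+(1+2\sqrt q)\sqrt Q .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The examples of Lemma~\ref{lem:false} with $\zeta=0$ or $\sigma=0$ attain \eqref{eq:main} as $K\to\infty$. Squaring \eqref{eq:main} gives bounds in the form used by \cite{hgg}.

\begin{corollary}[Comparison with the Printed Bound]\label{cor:compare}
Suppose in addition that \eqref{eq:step} holds.
\begin{enumerate}
\item[(a)] If $\zeta=0$, then $A\le\frac54B$.
\item[(b)] If $\zeta=0$, then
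\[
A\le B+\frac{\eta LV}{8r}\big(4-\eta Lr(\tau-1)^2\big).
\]
In particular, $A\le B$ whenever $\eta Lr(\tau-1)^2\ge4$.
\item[(c)] If $\zeta=0$ and $f$ is $\lambda$-strongly convex, then
\[
\frac1K\sum_{k=0}^{K-1}\E f(\hat\bt^k)-f^*\le\frac54\Big(\frac B{2\lambda}-\frac\Delta K\Big).
\]
\item[(d)] For every finite $\zeta$,
\begin{multline*}
A\le\frac{2\Delta}{\eta K}+\frac{\eta LV}r\\
+\big(7q\eta L+18\eta^2L^2(\tau-1)\big)(V+\tau\zeta^2).
\end{multline*}
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:compare}.
\end{IEEEproof}

By (b), the printed theorem becomes true once we assume $\zeta=0$ and restore the lost factor $2$ in the second and third terms of \eqref{eq:B}. The parenthesis in (c) is exactly the bound printed in \cite[Lemma~6]{hgg}. For $\eta=\sqrt{r/K}/L$ and $K$ large enough for \eqref{eq:step}, part (d) gives
\[
A=\mathcal O\Big(\frac{L\Delta+V+\tau\zeta^2}{\sqrt{rK}}+\frac{r\tau(V+\tau\zeta^2)}K\Big).
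\]
When $\zeta=0$ and $r$ is proportional to $n$, this is the rate announced in \cite{hgg}, with $\tau$ in place of $\tau^2$ in the second term.

\section{Related Work}\label{sec:related}
The ingredients of our proof come from earlier work. Following the average of the local models is standard in local SGD \cite{stich,wangjoshi}. The descent step is the usual one for non-convex SGD \cite{ghadimi}, with a biased gradient as in \cite{biased}. Yu, Jin and Yang \cite{yu} bound the spread around the average in terms of noise and heterogeneity under full participation. For $r=n$, our argument is a streamlined form of theirs. Drift bounds that grow like $(1+\eta L)^s$ appear for deterministic updates in \cite{adaptive}. Li et al.\ \cite{li} let idle devices run virtually and treat selection as a final unbiased perturbation, for strongly convex losses with bounded gradients.

The closest results are the non-convex bounds with partial participation of Yang, Fang and Liu \cite{yang} and Jhunjhunwala et al.\ \cite{fedvarp}. The orders in Corollary~\ref{cor:compare}(d) already appear in \cite[Thm.~1]{fedvarp}, so we claim no new rate. These proofs measure drift from the broadcast model. This introduces gradient norms, which they absorb under conditions at least as strict as $\eta L\tau\le1/8$, whereas \eqref{eq:step} allows $\eta L\tau$ to approach $1/\sqrt3$. J.~Wang et al.\ \cite{perspective} use the spread around the virtual average under a refined smoothness assumption, with sampling with replacement and a stepsize of order $1/\tau$. Z.~Wang et al.\ \cite{abc} allow more general noise and infinite $\zeta$, which we do not cover, through a chain of eight lemmas.

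The simplification here is that a single estimate, \eqref{eq:spread} below, is used three times. It bounds the gradient bias, the cost of selection, and the distance from the virtual average to $\hat\bt^k$. No variance lemma for the selected gradients is needed, no gradient norms have to be absorbed, and Theorem~\ref{thm:main} has no hypothesis linking $\eta$ to $\tau$.

\section{Conclusions}\label{sec:con}
The convergence theorem of \cite{hgg} needs a heterogeneity term and a slightly larger constant. With these corrections, it follows from one bound on the spread of the local models and one telescoping sum. For coinciding objectives, the best uniform factor in front of the printed bound lies between $1.09$ and $1.25$. We have not determined whether the factor $1$ suffices when $\zeta=0$, $\tau\ge2$ and $\eta Lr(\tau-1)^2<4$.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
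\begin{IEEEproof}
Put $a=\eta L$, fix a round $t$, and write $x_i^s=\bt_i^{t,s}$. Let the unselected devices also run \eqref{eq:local} from $\bt^t$ and discard their results. This does not change the algorithm, and $\Omega_t$ is independent of the $n$ local trajectories.

Let $I=\Omega_t$ if $q=0$, and $I=[n]$ otherwise. In both cases $|I|\ge r$, and the gradients $\nabla f_i$, $i\in I$, have average $\nabla f$ and mean-square deviation at most $\zeta^2$. A bar denotes the average over $I$. For a family $(u_i)$ of random vectors we use the $L^2$ norm
\[
\rms{u}:=\Big(\E\,\frac1{|I|}\sum_{i\in I}\|u_i\|^2\Big)^{1/2}.
\]
Write \eqref{eq:local} as $x_i^{s+1}=x_i^s-\eta(h_i^s+z_i^s)$ with $h_i^s=\nabla f_i(x_i^s)$. Given $\Omega_t$ and all earlier steps, the noises $z_i^s$ are independent and centered, with second moments at most $V$.

\emph{Step 1: Spread.} Let $S_s=\rms{x^s-\bar x^s}$, so that $S_0=0$. By \eqref{eq:center}, and then by adding and subtracting $\nabla f_i(\bar x^j)$,
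\[
\rms{h^j-\bar h^j}\le\rms{h^j-\nabla f(\bar x^j)}\le LS_j+\zeta .
\]
Noises at different steps are orthogonal, so $\sum_{j<s}z^j$ has norm at most $\sqrt{sV}$. By \eqref{eq:center}, so does $\sum_{j<s}(z^j-\bar z^j)$. For $s\le\tau$, the triangle inequality now gives
\[
S_s\le\eta\sqrt s\,\big(\sqrt V+\sqrt\tau\,\zeta\big)+a\sum_{j<s}S_j .
\]
Since $1+a\sum_{j=1}^{s-1}(1+a)^{j-1}=(1+a)^{s-1}$, induction shows that $S_s$ is at most $(1+a)^{s-1}$ times the first term. Hence
\begin{equation}\label{eq:spread}
S_s^2\le\eta^2sM,\qquad 0\le s\le\tau .
\end{equation}

\emph{Step 2: Selection.} Given the local trajectories, $\hat\bt^{t\tau+s}-\bar x^s$ has mean zero. Moreover,
\begin{equation}\label{eq:select}
\E\|\hat\bt^{t\tau+s}-\bar x^s\|^2=qS_s^2 .
\end{equation}
Both facts follow from Lemma~\ref{lem:sample} if $q>0$, and the difference vanishes if $q=0$. Taking $s=\tau$ and using \eqref{eq:smooth} and \eqref{eq:spread},
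\begin{equation}\label{eq:jump}
\E f(\bt^{t+1})\le\E f(\bar x^\tau)+\tfrac12qL\eta^2\tau M .
\end{equation}

\emph{Step 3: Descent.} Let $v^s=\nabla f(\bar x^s)$ and $e^s=\bar h^s-v^s$. The vector $e^s$ is the average of $\nabla f_i(x_i^s)-\nabla f_i(\bar x^s)$, so $\E\|e^s\|^2\le L^2S_s^2$. We have $\bar x^{s+1}=\bar x^s-\eta(v^s+e^s+\bar z^s)$, where $\bar z^s$ is conditionally centered with second moment at most $V/r$. Thus \eqref{eq:smooth} gives
\begin{multline}\label{eq:descent}
\E\big[2\langle v^s,v^s+e^s\rangle-a\|v^s+e^s\|^2\big]\\
\le\frac2\eta\,\E\big[f(\bar x^s)-f(\bar x^{s+1})\big]+\frac{aV}r .
\end{multline}
Average \eqref{eq:descent} over all $K$ pairs $(t,s)$ with $0\le s<\tau$. By \eqref{eq:jump}, the right side telescopes to at most $(2-a)P$. Let $X^2$ be the average of $\E\|v^s\|^2$, and let $Y=2\sqrt Q$. By \eqref{eq:spread}, the average of $L^2S_s^2$ is at most $Y^2$. Expanding the left side and applying Cauchy--Schwarz, we get
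\[
(2-a)X^2-2(1-a)XY-aY^2\le(2-a)P .
\]
This implies $X^2-XY\le P$: use $aY^2\le aXY$ if $X\ge Y$, and $P\ge0$ otherwise. Completing the square gives $X\le\sqrt{P+Q}+\sqrt Q$. Finally, \eqref{eq:select}, the Lipschitz bound on $\nabla f$ and the triangle inequality give $\sqrt A\le X+\sqrt q\,Y$, which proves \eqref{eq:main}.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:compare}}\label{app:compare}
\begin{IEEEproof}
Put $a=\eta L$ and $\kappa=(1+a)^{2\tau-2}$. Condition \eqref{eq:step} gives $a\le1/5$ and $\tau a\le1/\sqrt3$. Hence $1/(2-a)\le5/9$, $\kappa\le1.44^{\tau-1}$ and $\kappa\le e^{2/\sqrt3}<3.2$. Write
\[
U=\frac{2\Delta}{\eta K},\quad N=\frac{aV}r,\quad Z=\frac{(\tau-1)(2\tau-1)a^2V}3 .
\]
Comparing term by term with \eqref{eq:B},
\begin{equation}\label{eq:Blow}
B\ge U+N/2+(1+1/r)Z .
\end{equation}
If $\zeta=0$, then $P=(U+N)/(2-a)$ and $Q=\kappa a^2(\tau-1)V/8$, and we claim that $5Q\le Z$. Both sides vanish for $\tau=1$. For $\tau\ge2$ the claim reads $\kappa\le8(2\tau-1)/15$. This follows from $\kappa\le1.44^{\tau-1}$ for $\tau=2,3$, and from $\kappa<3.2$ for $\tau\ge4$.

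(a) Let $\tau\ge2$. Then $aN\le Z/r$ and $1/(2-a)\le1/2+a$, so $P\le\frac59U+N/2+Z/r$. Apply $(x+y)^2\le\frac54x^2+5y^2$ to \eqref{eq:main}. Together with \eqref{eq:Blow}, this gives
\begin{equation}\label{eq:a}
A\le\tfrac54(P+5Q)\le\tfrac54\big(B-\tfrac49U\big).
\end{equation}
For $\tau=1$, the same final bound follows from $A\le P\le\frac59(U+N)$ and \eqref{eq:Blow}.

(b) Apply $(x+y)^2\le\frac95x^2+\frac94y^2$ to \eqref{eq:main} instead. Then
\[
A\le U+N+4.05\,Q\le B+N/2-0.19\,Z,
\]
and $0.19\,Z\ge a^2(\tau-1)^2V/8$.

(c) Strong convexity gives $f-f^*\le\|\nabla f\|^2/(2\lambda)$ and $\lambda\le L$. The claim follows from \eqref{eq:a}, because $\frac49U\ge\eta\lambda U=2\lambda\Delta/K$.

(d) Since $q\le1$, the inequality used in (b) gives $A\le U+N+qaM+22.05\,Q$. Now substitute $M\le6.4(V+\tau\zeta^2)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
\begin{IEEEproof}
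Each index is selected with probability $r/n$, so $\E\hat u=\bar u$. Translate so that $\bar u=0$. Then $\sum_{i\ne j}\langle u_i,u_j\rangle=-\sum_i\|u_i\|^2$, and therefore
\[
\E\|\hat u\|^2=\frac1{r^2}\Big(\frac rn-\frac{r(r-1)}{n(n-1)}\Big)\sum_i\|u_i\|^2 .
\]
This is the stated formula.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:privacy}}\label{app:privacy}
\begin{IEEEproof}
Take $n=r=m=\gamma$, full batches, $\eta=G=1$, $\bt^0=0$ and $\sigma=1/(10m)$. Then $\rho=400/m$, so the claimed $\epsilon$ tends to $0$ as $m\to\infty$. All records outside device~1 have zero loss. Device~1 has one record with loss $\xi x$, where $\xi=\pm1$ distinguishes the two adjacent datasets. Its other $m-1$ records have a loss with derivative $-\max\{-1,\min\{1,2mx\}\}$.

After one step, device~1 is at $-\xi/m-\mathbf b_1^{0,0}$. By Chebyshev's inequality, $|\mathbf b_1^{0,0}|\le1/(2m)$ with probability at least $0.96$. On that event, every record of device~1 has gradient $\xi$ at the second step. The sum of the uploads is then $-\xi(1+1/m)-W$, where $W$ is the sum of all $2m$ noises. Since $W$ has variance $1/(50m)$, we have $\Pr[|W|\ge1]\le0.02$.

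By a union bound, the released sum is negative with probability at least $0.94$ if $\xi=1$, and at most $0.06$ if $\xi=-1$. Privacy would require $0.94\le0.06\,e^\epsilon+\delta$, which fails for large $m$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:false}}\label{app:false}
\begin{IEEEproof}
Here $f(x)=Lx^2/2$, $\Delta=\beta=0$ and $\zeta^2=\frac1n\sum_ic_i^2$, which gives the value of $B$. With $a=\eta L$, the iterates satisfy $\bt^{k+1}=(1-a)\bt^k-\eta w_k$, where $w_k=\frac1r\sum_{i\in\Omega_k}(c_i+\mathbf b_i^{k,0})$. The $w_k$ are independent and centered, and by Lemma~\ref{lem:sample} their variance is $\sigma^2/r+q\zeta^2$. Therefore
\[
\E|f'(\bt^k)|^2=a^2\Big(\frac{\sigma^2}r+q\zeta^2\Big)\sum_{j<k}(1-a)^{2j}.
\]
The sum tends to $1/(a(2-a))$, and averaging over $k$ preserves the limit.
\end{IEEEproof}

\end{document}
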